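\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{titlesec,enumitem}

\titleformat{\section}[block]{\centering\large\bfseries}{\thesection.}{0.5em}{}
\titleformat{\subsection}[block]{\flushleft\bfseries}{\thesubsection.}{0.5em}{}

\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}
\newcommand{\br}{\bm r}
\newcommand{\bl}{\bm \ell}
\newcommand{\bA}{\bm A}
\newcommand{\bZ}{\bm Z}
\newcommand{\bV}{\bm V}
\newcommand{\bP}{\bm P}
\newcommand{\beps}{\bm \varepsilon}
\newcommand{\bhat}{\widehat{\bm\beta}}
\newcommand{\btil}{\widetilde{\bm\beta}}
\newcommand{\zhat}{\widehat{\bm z}}

\title{\bf Detecting Sparse Cointegration:\\ An Elementary Consistency Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
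\maketitle

\begin{abstract}
We give a short proof that the two-step rule of Gonzalo and Pitarakis (2025), an information criterion applied to adaptive lasso residuals, consistently separates cointegration from spurious regression whatever the cointegration structure of the regressors. The first stage is handled by comparing values of the lasso objective, and the second by two deterministic least squares inequalities. We never need the limit of an estimator or of a test statistic. The only limit theorems used are the ergodic theorem and Donsker's theorem for i.i.d.\ vectors. The argument also covers the steps that the original proof justifies only under restrictions on the regressors.
\end{abstract}

\noindent{\it Keywords:} Cointegration, Spurious Regression, Adaptive Lasso, Information Criteria.

\smallskip
\noindent JEL: C32, C52.

\section{Introduction}

Whether a regression between trending series describes an equilibrium or is merely spurious is usually decided from its residuals (Engle and Granger (1987)). When there are many candidate regressors, it is natural to obtain those residuals from a penalised fit. It is also likely that some candidates share stochastic trends with one another, so that the long-run coefficients are not identified. Gonzalo and Pitarakis (2025), henceforth GP, proposed a procedure for this situation. They fit the regression by the adaptive lasso of Zou (2006), and then let an information criterion choose between augmented Dickey--Fuller (ADF) regressions with and without the lagged level of the residual. Their main result (their Proposition~3) states that this choice is consistent however the regressors are cointegrated among themselves.

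Our purpose is to prove that result by simpler means. The only earlier proof we know is GP's own. It draws on the limit theory of least squares to control the adaptive weights, derives the weak limit of the adaptive lasso in a spurious regression, and then appeals to the theory of the residual-based ADF statistic (Phillips and Ouliaris (1990)). As Remark~2 explains, these ingredients are established only under restrictions on cointegration among the regressors. We use none of them.

The first task is to bound the size of the lasso residuals and coefficients. We do so by evaluating the objective at a well-chosen competitor. Under cointegration, the regressors whose weights are not large already suffice to remove the trends from the target, and they provide the competitor. Under spurious regression, the competitor is the least penalised coefficient vector that leaves the same trend in the residuals as the lasso does.

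The second task is to bound the gain in fit from adding the lagged level to the ADF regression. Summation by parts bounds this gain from below. Reversing the regression, so that the level is explained by the differences, bounds it from above. Neither bound requires the residuals to approximate the true errors or the lag order to be correct.

Several strands of earlier work bear on this argument. Information criteria were applied to unit roots and cointegrating rank by Phillips and Ploberger (1996) and Gonzalo and Pitarakis (1998). Phillips (2008) and Cheng and Phillips (2009) proved their consistency for observed series without modelling the short-run dynamics, and these are the closest precedents for the second stage. Choi (1994) studied spurious least squares regressions and residual-based tests with cointegrated regressors. The difficulties that such regressors create for the lasso are analysed, for predictive regressions with stationary errors, by Lee, Shi and Gao (2022) and Chen, Liao, Mei and Shi (2026). Our tools are classical. We use the Beveridge--Nelson decomposition as in Phillips and Solo (1992), and the orders of magnitude in our Lemma~A1 are familiar from Phillips and Durlauf (1986) and Park and Phillips (1989). Summation by parts is a standard device in unit root theory (Phillips (1987)). Reduction to linearly independent columns comes from linear programming and is well known for the lasso (see Tibshirani (2013)). Our contribution is the way they are combined.

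Section~2 sets out the model. Section~3 describes the procedure and states the results. Section~4 covers data-based tuning and Section~5 concludes. Proofs are in the appendix.

\section{Theoretical Framework}

We work with the model of GP. For $t=1,\ldots,n$,
\begin{align}
y_t=\beta_0+\bm x_t'\bm\beta+z_t,\qquad
\bm x_t=\bm x_{t-1}+\bm v_t,\qquad
z_t=\rho z_{t-1}+u_t, \label{eq:model}
\end{align}
where the dimension $p$ of $\bm x_t$ is fixed and the initial values do not depend on $n$. The disturbances form a linear process
\begin{align}
\bm\eta_t=(u_t,\bm v_t')'=\sum_{i\ge0}\bm C_i\bm e_{t-i},\qquad
\bm C_0=\bm I,\qquad \sum_{i\ge 0} i\|\bm C_i\|<\infty,\qquad
\bm e_t\sim i.i.d.(\bm 0,\bm\Sigma_e). \label{eq:linear}
\end{align}
Endogeneity and serial correlation are thus allowed, and the long-run covariance matrix of $\bm v_t$ may be singular. We need neither sparsity of $\bm\beta$ nor moments beyond the second. \emph{Cointegration} refers to $|\rho|<1$. As in GP, \emph{spurious regression} refers to $\rho=1$ together with the requirement that $y_t-\bm x_t'\bb$ is I(0) for no $\bb\in\mathbb R^p$.

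Let $\bm\zeta_t=(y_t,\bm x_t')'$. In both regimes the data have a common trends representation
\begin{align}
\bm\zeta_t=\bm\zeta^*+\bA'\bm s_t+\bm q_t+\rho^t\bm\tau,\qquad
\bm s_t=\sum_{j=1}^t\beps_j, \label{eq:trends}
\end{align}
which is derived in the appendix. Here $\beps_t\sim i.i.d.(\bm 0,\bm I_m)$, the $m\times(p+1)$ matrix $\bA$ is nonrandom, and $\bm q_t$ is a linear process in $\beps_t$ with absolutely summable coefficients. The random vectors $\bm\zeta^*$ and $\bm\tau$ absorb the intercept and the initial values, with $\bm\tau=\bm 0$ if $\rho=1$. Partition $\bA=(\bA_y,\bA_x)$ conformably with $\bm\zeta_t$. The stochastic trend in $y_t-\bm x_t'\bb$ is $(\bA_y-\bA_x\bb)'\bm s_t$, so
\begin{align}
\bA_y=\bA_x\bm\beta\ \text{ under cointegration},\qquad
\bA_y\notin\operatorname{col}(\bA_x)\ \text{ under spurious regression}. \label{eq:regimes}
\end{align}
Cointegration among the regressors amounts to linear dependence among the columns of $\bA_x$, which we leave unrestricted.

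We take it as part of the model that the series are not exactly collinear. Formally, the stationary part $\bm d_t=\bA'\beps_t+\Delta\bm q_t$ of $\Delta\bm\zeta_t$ satisfies
\begin{align}
\operatorname{Var}(\bm d_t)\succ0. \label{eq:nd}
\end{align}
This concerns the ordinary variance, not the long-run one. It holds automatically when $\bm\Sigma_e\succ0$, because $\bm d_t$ is an invertible linear transformation of $\bm e_t$ plus a function of past shocks.

\section{Estimation and Testing}

Let $\btil$ be the least squares slope from regressing $y_t$ on a constant and $\bm x_t$, and let $w_j=|\widetilde\beta_j|^{-\gamma}$ for some $\gamma>0$. Stage~1 computes
\begin{align}
(\widehat\beta_0,\bhat)\in\arg\min_{b_0,\bb}\Bigl\{\sum_{t=1}^n(y_t-b_0-\bm x_t'\bb)^2+\lambda_n\sum_{j=1}^pw_j|b_j|\Bigr\} \label{eq:lasso}
\end{align}
and the residuals $\hat z_t=y_t-\widehat\beta_0-\bm x_t'\bhat$. The penalty $\lambda_n\ge0$ may be random, and an infinite weight is read as the constraint $b_j=0$. Stage~2 fits
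\begin{align}
{\cal M}_0:\quad \Delta\hat z_t&=\mu+\sum_{j=1}^k\phi_j\Delta\hat z_{t-j}+\epsilon_t, \label{eq:M0}\\
{\cal M}_1:\quad \Delta\hat z_t&=\mu+\phi\,\hat z_{t-1}+\sum_{j=1}^k\phi_j\Delta\hat z_{t-j}+\epsilon_t \label{eq:M1}
\end{align}
by least squares over $t=k+2,\ldots,n$, for a fixed $k\ge0$. With $RSS_i$ the residual sum of squares of ${\cal M}_i$, the criteria are $IC_{n,i}=\ln(RSS_i/n)+(k+1+i)c_n/n$. Cointegration is declared when $\Delta IC_n=IC_{n,0}-IC_{n,1}$ is positive. It is convenient to write
\begin{align}
\Delta IC_n=-\ln(1-R_n^2)-\frac{c_n}{n},\qquad R_n^2=1-\frac{RSS_1}{RSS_0}. \label{eq:IC}
\end{align}

\subsection{Theoretical Properties}

\subsubsection{Size of the adaptive lasso residuals and coefficients (Stage 1)}

The following bounds are all that the second stage requires from the first.

\medskip\noindent
\emph{Proposition 1. Let the assumptions of Section~2 hold.}
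\begin{enumerate}[label=(\roman*)]
\item \emph{Under cointegration, if $\lambda_n=O_p(n)$, then $\sum_t\hat z_t^2=O_p(n)$.}
\item \emph{Under spurious regression, $\bhat=O_p(1)$ and $n^2/\sum_t\hat z_t^2=O_p(1)$. This holds for any $\lambda_n\ge0$ and any data-dependent weights $w_j\in[0,\infty]$.}
\end{enumerate}

\paragraph{Remark 1.} The true $\bm\beta$ is not a suitable competitor for proving (i). Let $x_{1t}$ be a Gaussian random walk and let $\omega_t$ and $\nu_t$ be standard Gaussian white noises, all three independent. Set $x_{2t}=x_{1t}+\omega_t$, $z_t=\omega_t+\nu_t$ and $y_t=x_{1t}+z_t$. Then $\bm\beta=(1,0)'$, but $y_t=x_{2t}+\nu_t$ and $\btil\to_p(0,1)'$. The weight on the only active regressor therefore diverges. Moreover, if $\lambda_n=o(n)$, comparison with $(0,1)'$ gives $n^{-1}\sum_t\hat z_t^2\le1+o_p(1)$, whereas $\operatorname{Var}(z_t)=2$. The residuals need not estimate $z_t$.

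\subsubsection{Consistency of the residual-based decision (Stage 2)}

We can now state the main result, which contains Proposition~3 of GP.

\medskip\noindent
\emph{Proposition 2. Let the assumptions of Section~2 hold, with any pattern of cointegration among the regressors, and let $c_n\to\infty$ and $c_n/n\to0$.}
\begin{enumerate}[label=(\roman*)]
\item \emph{Under cointegration, if $\lambda_n=O_p(n)$, then $1/R_n^2=O_p(1)$ and $P(\Delta IC_n>0)\to1$.}
\item \emph{Under spurious regression, for any $\lambda_n\ge0$, $nR_n^2=O_p(1)$ and $P(\Delta IC_n<0)\to1$.}
\end{enumerate}

The idea is easiest to see with $k=0$ and no intercept. Up to end effects, $\sum_t\hat z_{t-1}\Delta\hat z_t=-\frac12\sum_t(\Delta\hat z_t)^2$. Under cointegration $R_n^2$ is therefore close to $\sum_t(\Delta\hat z_t)^2/(4\sum_t\hat z_t^2)$, a ratio of two quantities of order $n$. For general $k$ we apply the same identity after filtering $\hat z_t$ with the lag polynomial fitted in ${\cal M}_0$. Under spurious regression, the lagged level has a sum of squares of order $n^2$, of which the differences explain only $O_p(n)$.

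\paragraph{Remark 2.} GP's proof rests on their Lemma~A4. Its first part uses boundedness of the weights on active regressors. Their Lemma~A1 gives this when no active regressor enters a cointegrating relation within $\bm x_t$, and Remark~1 shows that it can fail otherwise. Its second part invokes their Proposition~2, which excludes cointegration within $\bm x_t$, as does the null theory of Phillips and Ouliaris (1990). The proof below confirms their result in the generality in which they claimed it.

\paragraph{Remark 3.} We have made explicit two conditions that GP's statement leaves implicit. One is a bound on $\lambda_n$ in part (i), where their proof uses the stronger requirement $\lambda_n/n\to0$. The other is \eqref{eq:nd}. Neither can simply be dropped. Take $p=1$, a random walk $x_t$ and $\beta\neq0$. If $\lambda_n$ is so large that $\widehat\beta=0$, or if $z_t\equiv0$ and $\lambda_n>0$, then $\hat z_t$ is a nonzero multiple of a demeaned I(1) series. Since $R_n^2$ is scale invariant, part (ii) with no regressors shows that ${\cal M}_0$ is selected.

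\section{Implementation}

\noindent\textbf{\textit{Penalty and weights (stage 1)}}
\medskip

The proof of Proposition~2 uses Stage~1 only through the conclusions of Proposition~1. Suppose that $\lambda$ is chosen by BIC, minimising $n\ln RSS(\lambda)$ plus $\ln n$ times the number of nonzero slopes, over a grid containing some $\lambda^\circ=O_p(n)$. The selected value has $RSS(\hat\lambda)\le n^{p/n}RSS(\lambda^\circ)=O_p(n)$, so both parts of Proposition~2 still hold. Least squares may also be replaced in the weights by any preliminary estimator with $\bA_y-\bA_x\btil=o_p(1)$ under cointegration, since no other property of $\btil$ is used.

\medskip
\noindent\textbf{\textit{Lag length (stage 2)}}
\medskip

For a fixed $k_{max}$, a union bound shows that, with probability approaching one, the decision is correct for all $k\le k_{max}$ at once. Any data-based choice of $k$ in this range is therefore covered.

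\section{Summary and Conclusions}

Consistency of the GP rule follows from comparisons of the lasso objective, two least squares inequalities and a few moment bounds. Because these bounds hold simultaneously for all linear combinations of the data, it does not matter which combination the lasso selects or whether its coefficients converge. Like the original result, ours is for a fixed data generating process with fixed $p$ and bounded lag length. Letting $p$ grow would require control of constants that here depend on all subsets of the columns of $\bA_x$.

\bigskip
\begin{center}{\bf APPENDIX: PROOFS}\end{center}

\noindent
{\bf Notation.} (i) $\|\cdot\|$ is the Euclidean or operator norm. We write $F\lesssim G$ if $F\le K_nG$ with probability approaching one, for some positive $K_n=O_p(1)$, and $F\asymp G$ if also $G\lesssim F$. When $F$ and $G$ involve free vectors, the same $K_n$ and the same events must serve for all their values. Data-dependent vectors may therefore be substituted.

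(ii) $\bZ$ is the $n\times(p+1)$ matrix with rows $(\bm\zeta_t-\bar{\bm\zeta})'$, and $\ba(\bb)=(1,-\bb')'$. Thus $\|\ba(\bb)\|\ge1$ and $\bA\ba(\bb)=\bA_y-\bA_x\bb$. Concentrating out the intercept in \eqref{eq:lasso}, $\bhat$ minimises $\|\bZ\ba(\bb)\|^2+\lambda_n\sum_jw_j|b_j|$, and $\zhat=\bZ\ba(\bhat)$.

(iii) For $\bm\xi\in\mathbb R^n$, the matrix $\bV(\bm\xi)$ has rows $(1,\Delta\xi_t,\ldots,\Delta\xi_{t-k})$ and the vector $\bl(\bm\xi)$ has entries $\xi_{t-1}$, for $t=k+2,\ldots,n$.

\medskip\noindent
{\bf Common trends.} Write $\bm e_t=\bm\Lambda\beps_t$, where $\bm\Lambda\bm\Lambda'=\bm\Sigma_e$ and $\bm\Lambda$ has full column rank $m$. By \eqref{eq:linear}, the process $\widetilde{\bm\eta}_t=\sum_{i\ge0}(\sum_{j>i}\bm C_j)\bm e_{t-i}$ has absolutely summable coefficients, and
\[
\sum_{j=1}^t\bm\eta_j=\Bigl(\sum_{i\ge0}\bm C_i\Bigr)\bm\Lambda\bm s_t+\widetilde{\bm\eta}_0-\widetilde{\bm\eta}_t .
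\]
This puts $\bm x_t$ in the form \eqref{eq:trends}, and also $z_t$ if $\rho=1$. If $|\rho|<1$, then $z_t=z_t^*+\rho^t(z_0-z_0^*)$, where $z_t^*=\sum_{i\ge0}\rho^iu_{t-i}$ has absolutely summable coefficients. Substituting in the equation for $y_t$ gives \eqref{eq:trends}.

\medskip\noindent
{\bf Preliminary Lemmas.} Lemma~A1 contains all the probability theory we need, and involves no estimator. Lemma~A2 is deterministic.

\medskip\noindent
\emph{Lemma A1 (Moment bounds). In both regimes, for $\ba,\bh\in\mathbb R^{p+1}$ and $\bm\theta\in\mathbb R^{k+2}$:}
\begin{enumerate}[label=(\alph*)]
\item \emph{$\|\bV(\bZ\ba)\bm\theta\|\gtrsim\sqrt n\,\|\bm\theta\|$ if $\|\ba\|\ge1$;}
\item \emph{$\|\bZ\ba\|\asymp n\|\bA\ba\|+\sqrt n\,\|\ba\|$;}
\item \emph{$\|\bZ\ba\|_\infty\lesssim\sqrt n\,(\|\bA\ba\|+\kappa_n\|\ba\|)$, where $\kappa_n=o_p(1)$ does not depend on $\ba$;}
\item \emph{$\|\bV(\bZ\ba)'\bl(\bZ\ba)\|\lesssim n\|\ba\|^2$ if $\|\ba\|\ge1$, and $|\ba'\bZ'\bZ\bh|\lesssim n\|\ba\|\|\bh\|$ if $\bA\bh=\bm 0$.}
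\end{enumerate}

\noindent\emph{Proof of Lemma A1.} By \eqref{eq:trends}, $\bZ=\bm S\bA+\bm Q$, where $\bm S$ and $\bm Q$ stack the demeaned values of $\bm s_t$ and of $\bm q_t+\rho^t\bm\tau$. Since $\bm q_t$ is stationary with finite variance, $\|\bm Q\|=O_p(\sqrt n)$ and $\max_{t\le n}\|\bm q_t\|=o_p(\sqrt n)$. By Donsker's theorem, $\max_{t\le n}\|\bm s_t\|=O_p(\sqrt n)$ and $n^{-2}\bm S'\bm S\Rightarrow\int_0^1\overline{\bm W}\,\overline{\bm W}'$, with $\overline{\bm W}$ a demeaned standard Brownian motion in $\mathbb R^m$. The limit is almost surely positive definite, since $m$ disjoint Brownian increments almost surely span $\mathbb R^m$. Hence $\|\bm S\bA\ba\|\asymp n\|\bA\ba\|$.

\smallskip
(a) It suffices to take $\|\ba\|=\|\bm\theta\|=1$, because scaling up $\ba$ has the same effect as scaling up the last $k+1$ entries of $\bm\theta$. Write $\bm\theta=(\theta_*,\theta_0,\ldots,\theta_k)'$ and $\theta(L)=\sum_{j=0}^k\theta_jL^j$. The difference $\Delta\bm\zeta_t-\bm d_t$ decays geometrically. The ergodic theorem, applied to the second moment matrix of $(1,\bm d_t',\ldots,\bm d_{t-k}')'$, therefore gives
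\[
n^{-1}\|\bV(\bZ\ba)\bm\theta\|^2\to_p\theta_*^2+\operatorname{Var}\bigl(\theta(L)\ba'\bm d_t\bigr)
\]
uniformly over the two unit spheres. By \eqref{eq:nd}, $\ba'\bm d_t$ is a nonzero one-sided filter of $\beps_t$. So is $\theta(L)\ba'\bm d_t$ when $\theta(L)\ne0$, since a product of nonzero power series is nonzero. The limit is thus positive and continuous on a compact set, and hence bounded away from zero.

\smallskip
(b) The upper bound follows from $\bZ=\bm S\bA+\bm Q$. The second column of $\bV(\bZ\ba)$ has norm at most $2\|\bZ\ba\|$, so (a) and homogeneity give $\sqrt n\|\ba\|\lesssim\|\bZ\ba\|$. Consequently
\[
n\|\bA\ba\|\lesssim\|\bm S\bA\ba\|\le\|\bZ\ba\|+\|\bm Q\|\|\ba\|\lesssim\|\bZ\ba\| .
\]

(c) This follows from $\bZ=\bm S\bA+\bm Q$ and the two bounds on maxima above.

\smallskip
(d) Let $t$ run over a nonrandom subset of $\{1,\ldots,n\}$. For any integer $i$, an entry of $\sum_t\bm s_t\beps_{t-i}'=\sum_t\sum_{j=1}^t\beps_j\beps_{t-i}'$ is a sum of at most $n^2$ products. At most $n$ of them have $j=t-i$, each with expected absolute value at most one. The rest have mean zero and variance one, and each is correlated with at most one other, namely the product with the two dates interchanged. The entry therefore has expected absolute value at most $(1+\sqrt2)n$, whatever $i$ is.

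Hence any $\bg_t=\sum_{i\in\mathbb Z}\bm G_i\beps_{t-i}$ with $\sum_i\|\bm G_i\|<\infty$ satisfies $\sum_t\bm s_t\bg_t'=O_p(n)$. Also $\bar{\bm s}$ and $\sum_t\bg_t$ are $O_p(\sqrt n)$. Using the Cauchy--Schwarz inequality for the part due to $\bm Q$, we get
\begin{align}
\sum_t(\bm\zeta_t-\bar{\bm\zeta})\bg_t'=O_p(n). \label{eq:cross}
\end{align}
Since $\|\bZ\|=O_p(n)$, this remains true if a geometrically decaying term is added to $\bg_t$.

Taking $\bg_t=\Delta\bm\zeta_{t+1-j}$ for $0\le j\le k$ bounds every entry of $\bV'\bl$ except the first. Because $\bZ\ba$ sums to zero, the first entry is at most $(k+1)\|\bZ\ba\|_\infty$ in absolute value, and (c) applies. Taking $\bg_t=\bm q_t+\rho^t\bm\tau$ gives $\bZ'\bm Q=O_p(n)$. This proves the second claim, as $\bZ\bh=\bm Q\bh$ when $\bA\bh=\bm 0$. \qed

\medskip\noindent
\emph{Lemma A2 (Two inequalities for the ADF regression). Fit \eqref{eq:M0} and \eqref{eq:M1} to an arbitrary vector $\zhat\in\mathbb R^n$. Let $\hat\mu$, $\hat\phi_j$ and $\br\ne\bm 0$ be the coefficients and residual vector of ${\cal M}_0$, and put $\Phi=1+\sum_j|\hat\phi_j|$. Let $\bl=\bl(\zhat)$, and let $\bP$ be the orthogonal projection on the columns of $\bV(\zhat)$.}
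\begin{enumerate}[label=(\alph*)]
\item \emph{If $10\,\Phi^2\|\zhat\|_\infty^2\le\|\br\|^2$, then $R_n^2\ge\|\br\|^2/(16\,\Phi^2\|\zhat\|^2)$.}
\item \emph{$R_n^2\|\bl\|^2\le\|\bP\bl\|^2$.}
\end{enumerate}

\noindent\emph{Proof of Lemma A2.} (a) Put $f_t=\hat z_t-\sum_{j=1}^k\hat\phi_j\hat z_{t-j}$ and $\bm f=(f_{k+1},\ldots,f_{n-1})'$. Then $r_t=\Delta f_t-\hat\mu$. Since $\sum_tr_t=0$, we have $\hat\mu=(f_n-f_{k+1})/(n-k-1)$ and $\sum_tr_t\Delta f_t=\|\br\|^2$. Therefore
\[
2\br'\bm f+\|\br\|^2=\sum_{t=k+2}^nr_t(f_t+f_{t-1})=f_n^2-f_{k+1}^2-\hat\mu\sum_{t=k+2}^n(f_t+f_{t-1}).
\]
The right side is at most $5\max_tf_t^2\le5\Phi^2\|\zhat\|_\infty^2\le\|\br\|^2/2$, so $\br'\bm f\le-\|\br\|^2/4$. Now $\bm f$ lies in the span of the regressors of ${\cal M}_1$, because $\hat z_{t-1-j}=\hat z_{t-1}-\Delta\hat z_{t-1}-\cdots-\Delta\hat z_{t-j}$. Hence $RSS_1\le\min_\alpha\|\br-\alpha\bm f\|^2$, which gives
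\[
R_n^2\ge\frac{(\br'\bm f)^2}{\|\br\|^2\|\bm f\|^2}\ge\frac{\|\br\|^2}{16\|\bm f\|^2}.
\]
Finally, $\|\bm f\|\le\Phi\|\zhat\|$.

\smallskip
(b) Let $\bl^*$ be the residual from projecting $\bl$ on the regressors of ${\cal M}_0$. By partitioned regression, $R_n^2\|\bl^*\|^2=(\br'\bl^*)^2/\|\br\|^2$. Those regressors together with $\br$ span the columns of $\bV(\zhat)$, so
\[
\|\bl\|^2-\|\bP\bl\|^2=\|\bl^*\|^2-\frac{(\br'\bl^*)^2}{\|\br\|^2}=(1-R_n^2)\|\bl^*\|^2\le(1-R_n^2)\|\bl\|^2 .
\]
Rearranging gives the claim. \qed

\bigskip\noindent
\emph{Proof of Proposition 1.}

\smallskip\noindent
\emph{Part (i): Cointegration.} Call $T\subseteq\{1,\ldots,p\}$ \emph{sufficient} if $\bA_y$ lies in the span of the columns of $\bA_x$ indexed by $T$. For each sufficient $T$, fix a nonrandom $\bb^T$ supported in $T$ with $\bA_x\bb^T=\bA_y$. There are finitely many other sets, so their spans all lie at distance more than some $\delta>0$ from $\bA_y$. Fix $\alpha>0$ with $\alpha\sqrt p\,\|\bA_x\|\le\delta/2$, and let $\widehat T=\{j:|\widetilde\beta_j|>\alpha\}$.

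By Lemma~A1(b), the definition of least squares and \eqref{eq:regimes},
\[
n\|\bA_y-\bA_x\btil\|\lesssim\|\bZ\ba(\btil)\|\le\|\bZ\ba(\bm\beta)\|\lesssim\sqrt n ,
\]
so $\bA_y-\bA_x\btil=o_p(1)$. Setting the coordinates of $\btil$ outside $\widehat T$ to zero moves $\bA_x\btil$ by at most $\delta/2$. Hence $\widehat T$ is sufficient with probability approaching one. The weights on $\widehat T$ are at most $\alpha^{-\gamma}$, so comparing the objective at $\bhat$ and at $\bb^{\widehat T}$ gives, on that event,
\[
\|\zhat\|^2\le\max_{T\text{ sufficient}}\bigl\{\|\bZ\ba(\bb^T)\|^2+\lambda_n\alpha^{-\gamma}\|\bb^T\|_1\bigr\}.
\]
The right side is $O_p(n)$ by Lemma~A1(b), since $\bA\ba(\bb^T)=\bm 0$.

\medskip\noindent
\emph{Part (ii): Spurious regression.} By \eqref{eq:regimes}, $\inf_{\bb}\|\bA_y-\bA_x\bb\|>0$. Lemma~A1(b) and comparison of the objective at $\bhat$ and at $\bm 0$ give
\[
n\lesssim n\|\bA_y-\bA_x\bhat\|\lesssim\|\zhat\|\le\|\bZ\ba(\bm 0)\|\lesssim n .
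\]
Thus $\|\zhat\|\gtrsim n$ and $\bA_x\bhat=O_p(1)$.

Now minimise $\sum_jw_j|b_j|$ subject to $\bA_x\bb=\bA_x\bhat$, holding at zero any coordinate with infinite weight. In terms of the positive and negative parts of $\bb$, this is a linear programme in standard form that is feasible and bounded below. Every such programme has a basic optimal solution, that is, one whose nonzero entries correspond to linearly independent columns of the constraint matrix (Bertsimas and Tsitsiklis (1997, Chapter~2)). Call the resulting vector $\bb^*$. As $\bA_x$ has finitely many sets of independent columns, there is a nonrandom $C$ with
\[
\|\bb^*\|\le C\|\bA_x\bb^*\|=C\|\bA_x\bhat\|\lesssim1 .
\]
Put $\bh=\ba(\bb^*)-\ba(\bhat)$, so that $\bA\bh=\bm 0$. The penalty at $\bb^*$ does not exceed that at $\bhat$, so optimality of $\bhat$ forces $\|\bZ\ba(\bb^*)-\bZ\bh\|^2\le\|\bZ\ba(\bb^*)\|^2$. Expanding, and using Lemma~A1(b) and (d),
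\[
n\|\bh\|^2\lesssim\|\bZ\bh\|^2\le2\,\ba(\bb^*)'\bZ'\bZ\bh\lesssim n\|\bh\| .
\]
Hence $\|\bh\|\lesssim1$, and $\|\bhat\|\le\|\bb^*\|+\|\bh\|\lesssim1$. \qed

\bigskip\noindent
\emph{Proof of Proposition 2.} Write $\ba=\ba(\bhat)$ and $\bV=\bV(\zhat)$, and use the notation of Lemma~A2. Since $\br=\bV(-\hat\mu,1,-\hat\phi_1,\ldots,-\hat\phi_k)'$, Lemma~A1(a) gives
\begin{align}
\|\br\|^2\gtrsim n\Phi^2 \label{eq:rlower}
\end{align}
in both regimes. In particular $\br\neq\bm 0$ with probability approaching one.

\medskip\noindent
\emph{Part (i): Cointegration.} By Proposition~1(i), $\|\zhat\|\lesssim\sqrt n$. Lemma~A1(b) then gives $\|\ba\|\lesssim1$ and $\|\bA\ba\|\lesssim n^{-1/2}$, so $\|\zhat\|_\infty^2=o_p(n)$ by Lemma~A1(c). In view of \eqref{eq:rlower}, Lemma~A2(a) applies with probability approaching one and yields
\[
R_n^2\gtrsim\frac{n}{\|\zhat\|^2}\gtrsim1 .
\]
By \eqref{eq:IC}, $\Delta IC_n\ge R_n^2-c_n/n$. Since $c_n/n\to0$, $P(\Delta IC_n>0)\to1$.

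\medskip\noindent
\emph{Part (ii): Spurious regression.} By Proposition~1(ii), $\|\ba\|\lesssim1$ and $\|\zhat\|\gtrsim n$. Lemma~A1(c) gives $\|\zhat\|_\infty^2\lesssim n$, so
\[
\|\bl\|^2\ge\|\zhat\|^2-(k+1)\|\zhat\|_\infty^2\gtrsim n^2 .
\]
By Lemma~A1(a) and (d),
\[
\|\bP\bl\|^2=\bl'\bV(\bV'\bV)^{-1}\bV'\bl\lesssim n^{-1}\|\bV'\bl\|^2\lesssim n .
\]
Lemma~A2(b) now yields $R_n^2\lesssim1/n$. By \eqref{eq:IC}, $n\,\Delta IC_n=O_p(1)-c_n$. Since $c_n\to\infty$, $P(\Delta IC_n<0)\to1$. \qed

\bigskip
\begin{center}{\bf REFERENCES}\end{center}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bertsimas, D. and Tsitsiklis, J. N. (1997). \emph{Introduction to Linear Optimization}. Athena Scientific.
\item Chen, H., Liao, C., Mei, Z. and Shi, Z. (2026). Cointegrated regressors: where folded concave penalties go beyond LASSO. arXiv:2610.14617.
\item Cheng, X. and Phillips, P. C. B. (2009). Semiparametric cointegrating rank selection. \emph{Econometrics Journal}, 12, S83--S104.
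\item Choi, I. (1994). Spurious regressions and residual-based tests for cointegration when regressors are cointegrated. \emph{Journal of Econometrics}, 60, 313--320.
\item Engle, R. F. and Granger, C. W. J. (1987). Co-integration and error correction: representation, estimation, and testing. \emph{Econometrica}, 55, 251--276.
\item Gonzalo, J. and Pitarakis, J.-Y. (1998). Specification via model selection in vector error correction models. \emph{Economics Letters}, 60, 321--328.
\item Gonzalo, J. and Pitarakis, J.-Y. (2025). Detecting sparse cointegration. arXiv:2501.13839. Numbering refers to the revised version of March 2026.
\item Lee, J. H., Shi, Z. and Gao, Z. (2022). On LASSO for predictive regression. \emph{Journal of Econometrics}, 229, 322--349.
\item Park, J. Y. and Phillips, P. C. B. (1989). Statistical inference in regressions with integrated processes: Part 2. \emph{Econometric Theory}, 5, 95--131.
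\item Phillips, P. C. B. (1987). Time series regression with a unit root. \emph{Econometrica}, 55, 277--301.
\item Phillips, P. C. B. (2008). Unit root model selection. \emph{Journal of the Japan Statistical Society}, 38, 65--74.
\item Phillips, P. C. B. and Durlauf, S. N. (1986). Multiple time series regression with integrated processes. \emph{Review of Economic Studies}, 53, 473--495.
\item Phillips, P. C. B. and Ouliaris, S. (1990). Asymptotic properties of residual based tests for cointegration. \emph{Econometrica}, 58, 165--193.
\item Phillips, P. C. B. and Ploberger, W. (1996). An asymptotic theory of Bayesian inference for time series. \emph{Econometrica}, 64, 381--412.
\item Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. \emph{Annals of Statistics}, 20, 971--1001.
\item Tibshirani, R. J. (2013). The lasso problem and uniqueness. \emph{Electronic Journal of Statistics}, 7, 1456--1490.
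\item Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association}, 101, 1418--1429.
\end{list}}

\end{document}
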